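# Universal Hölder Stability of Worst-Case Distributions in Definable Distributionally Robust Optimization with Generic Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability of worst-case distributions in distributionally robust optimization (DRO) with cone constrained moment conditions whose right-hand side depends on the decision and on parameters. The support is compact, and the data are continuous and definable in an o-minimal structure, for example semialgebraic. No smoothness or growth condition is assumed. We prove that, after a generic polynomial is added to the loss, the worst-case distribution is unique at *every* right-hand side satisfying the Slater condition. It is locally Hölder continuous there with exponent 1/2, in a metric generated by smooth test functions. In the Wasserstein metric, an error bound with exponent 1/4 holds at each such right-hand side. Both exponents are independent of all dimensions and degrees, and neither can be improved in general. The proof gives a new theorem on compact definable convex programs: a generic linear objective yields quadratic growth for all interior right-hand sides at once. We apply it to least favourable distributions of losses that are convex in the decision. We also find the optimal order of growth of the outer objective, valid at every value of a finite dimensional parameter under the Slater condition, after a generic polynomial perturbation in the decision.

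**Key words.** Distributionally robust optimization, moment conditions, worst-case distribution, Hölder continuity, quadratic growth, genericity, o-minimal structure

## 1 Introduction

This paper is concerned with the minimax problem

$$(P_u)\qquad \min_{x\in X}\ \sup_{P\in\mathcal P(B(x,u))}\mathbb E_P[f(x,\xi)],\tag{1.1}$$

whose ambiguity set is

$$\mathcal P(b):=\{P\in\mathscr P:\ \mathbb E_P[A(\xi)]+b\in\mathcal K\}.\tag{1.2}$$

Here $\mathscr P$ is the set of probability measures on a compact set $\Xi\subset\mathbb R^k$, the map $A:\Xi\to\mathbb R^d$ is continuous, $\mathcal K\subset\mathbb R^d$ is a closed convex cone, and $X\subset\mathbb R^n$ is compact. The decision $x$ and the parameter $u$ act on the ambiguity set through $b=B(x,u)$. Mean–covariance models have this form; see [11] for a survey. The set $\mathcal P(b)$ is nonempty exactly when $b$ lies in $\mathcal D:=\mathcal K-\operatorname{conv}A(\Xi)$, and the *Slater condition* means $b\in\operatorname{int}\mathcal D$.

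Zhang, Xu and Zhang [18], building on Sun and Xu [15], showed that under this condition the ambiguity set and the optimal values are Hölder continuous. Liu, Pichler and Xu [12] refined these estimates for discrete approximation. Two questions about optimal solutions were left open in [18].

The first is how the *worst-case distribution* moves. Section 4 of [18] points out the difficulty of quantifying this and studies Lagrange multipliers instead. The second is when the *growth conditions* hold. They are hypotheses of [18, Theorems 4.1 and 4.2], and are verified there only in special cases. Uniqueness of the optimal measure also appears as a hypothesis in recent work on moment relaxations [8].

Neither question has a positive answer for all losses, since for $f=0$ every feasible distribution is a worst case. It is natural to ask what happens for a typical loss. Bolte, Daniilidis and Lewis [2] proved uniqueness and quadratic growth for a generic linear objective over a *fixed* compact semialgebraic convex set. Drusvyatskiy, Ioffe and Lewis [6] obtained far-reaching results for a generic *pair* of objective and right-hand side. These results do not suffice for (1.1). The vector $B(x,u)$ is not generic: it crosses exceptional hypersurfaces as $x$ and $u$ vary, and the minimization may select a point on one. We need a single objective that is good for all right-hand sides, with locally uniform constants.

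We prove that for definable data such objectives are generic. The ambiguity set is never perturbed. The main results are as follows.

1. For a compact definable convex program, a generic linear objective gives a unique solution, quadratic growth and local 1/2-Hölder continuity at all interior right-hand sides. Under a uniform random perturbation of size $\sigma$, the constant on a given compact set of such right-hand sides exceeds $L$ with probability $O(1/(\sigma L))$ (Theorem 3.1 and Corollary 3.1).

2. Add a generic polynomial of degree at most $2d+2$ to a continuous definable loss $f(\xi)$. Then the worst-case distribution is unique on all of $\operatorname{int}\mathcal D$, and locally 1/2-Hölder in a smooth metric. The Wasserstein error bound has exponent 1/4 at each $b$, and exponent $1/(2d+2)$ locally uniformly (Theorem 4.1). The exponents 1/2 and 1/4 are optimal for $d\ge2$, and the uniform Wasserstein exponent cannot exceed $1/d$ (Section 4.2).

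3. If $X$ is convex and $f$ is convex in $x$, least favourable distributions are unique and locally 1/2-Hölder on $\operatorname{int}\mathcal D$ for almost every polynomial perturbation (Theorem 5.1).

4. Let $u\in\mathbb R^p$, and let the Slater condition hold throughout. Without any convexity, a generic polynomial in $x$ makes the outer objective grow with order $2\lfloor p/2\rfloor+2$ for every $u$. This order is optimal (Theorem 5.2 and Example 5.1).

Statements of type 1 are familiar for linear programs. For semidefinite programs they can be approached through the transversality argument of [1] and the second order theory of [3]. That route uses the smooth structure of the rank strata, and no comparable structure is assumed here. The theorem of Ewald, Larman and Rogers [7] gives uniqueness for all right-hand sides over an arbitrary convex body, but it requires the constraint map to be generic as well. To our knowledge, results 1–4 are new.

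The idea behind result 1 is the following. If bad multipliers existed for many objectives, we could select them definably. The selection would be smooth near some objective, so the Lagrangian gap would be a smooth nonnegative function of the objective. Glaeser's inequality [9] for such functions then shows that the selected multiplier was not bad after all.

Section 2 contains preliminaries, Section 3 treats convex programs, Section 4 treats worst-case distributions, and Section 5 returns to (1.1). Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $a_+:=\max(a,0)$, $d(z,S)$ is the distance from $z$ to $S$, and $\mathcal K^*:=\{\Lambda:\Lambda\cdot\eta\ge0\ \forall\eta\in\mathcal K\}$. The constants $c,C>0$ may change from line to line.

## 2 Definability and metrics

### 2.1 Definable sets

We fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic". Exponential and logarithmic functions can also be accommodated. We use the following facts [5].

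- Sets described by first order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
- For each $j$, the domain of a definable map has a finite decomposition into cells on which the map is $C^j$. Each cell meets a line parallel to the last coordinate axis in an open interval, a point, or not at all. Definable functions of one variable have one-sided limits in $[-\infty,\infty]$.
- Definable maps do not increase dimension. A definable subset of $\mathbb R^N$ is Lebesgue null if and only if its dimension is less than $N$, and the same then holds for its closure.

A property holds for *generic* $q\in\mathbb R^N$ if it holds outside a closed definable set of dimension less than $N$. Such a set is null and nowhere dense.

### 2.2 Metrics

Worst-case distributions typically have moving atoms, so total variation is unsuitable. Let $W_1$ be the Wasserstein metric. For an integer $r\ge1$, let

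$$\zeta_r(P,P'):=\sup\big\{|\mathbb E_P[\varphi]-\mathbb E_{P'}[\varphi]|:\ \varphi\in C^{2r}(\mathbb R^k),\ \|D^j\varphi\|_\infty\le1,\ 1\le j\le 2r\big\}.$$

Both metrize weak convergence on $\mathscr P$. Let $Y_r(\xi)$ be the vector of all monomials of degrees $1,\dots,2r$. For a unit vector $\theta$, let $P^\theta$ be the law of $\theta\cdot\xi$ under $P$.

**Lemma 2.1.** *Let $P,P'\in\mathscr P$, with $P'$ supported on at most $r$ points. Put $\Delta:=\|\mathbb E_P[Y_r]-\mathbb E_{P'}[Y_r]\|$. Then*

*(i) $\zeta_r(P,P')\le C\Delta$;*

*(ii) $W_1(P,P')\le C'\Delta^{1/2}$;*

*(iii) $W_1(P,P')\le C\sup_{\|\theta\|=1}W_1(P^\theta,P'^\theta)$.*

*Here $C$ depends only on $\Xi$ and $r$, while $C'$ may also depend on $P'$.*

**Proof.** Let $S=\{\xi_1,\dots,\xi_j\}$ be the support of $P'$, and let $\Pi(\xi):=\prod_i\|\xi-\xi_i\|^2$. This polynomial has degree at most $2r$, has bounded coefficients and vanishes on $S$. Hence $\mathbb E_P[\Pi]\le C\Delta$. Let $\tilde P$ be the image of $P$ under a measurable nearest point map onto $S$, so that $W_1(P,\tilde P)\le\mathbb E_P[d(\xi,S)]$.

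Part (i). Kergin's interpolation formula [13], with each $\xi_i$ taken twice, gives $\varphi=\varphi(\xi_1)+\pi+\mathcal R$. Here $\pi$ is a polynomial of degree less than $2j$ whose coefficients are bounded by $C\max_{1\le l<2j}\|D^l\varphi\|_\infty$, and $|\mathcal R|\le\|D^{2j}\varphi\|_\infty\Pi/(2j)!$. Integrate against $P-P'$.

Part (ii). Since $d(\xi,S)^2\le C'\Pi(\xi)$, we have $W_1(P,\tilde P)\le C'\Delta^{1/2}$. Test against polynomials of degree less than $r$ that equal one at one point of $S$ and zero at the others. This shows that the weights of $\tilde P$ and $P'$ differ by at most $C'(\Delta+\Delta^{1/2})$. Finally, $\Delta$ is bounded.

Part (iii). We adapt an argument used for finite mixtures in [4]. Let $\varsigma$ be the supremum in (iii). Given at most $r^2$ vectors $w$, a uniformly random $\theta$ satisfies $|\theta\cdot w|\ge c\|w\|$ for all of them with probability at least 1/2. Taking $w=\xi-\xi_i$ gives

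$$\mathbb E_P[d(\xi,S)]\le C\,\mathbb E_\theta\mathbb E_P[d(\theta\cdot\xi,\theta\cdot S)]\le C\varsigma .$$

Taking $w=\xi_i-\xi_l$ gives a direction $\theta$ with $W_1(\tilde P,P')\le CW_1(\tilde P^\theta,P'^\theta)\le C\varsigma$. ■

## 3 Stability of definable convex programs

Let $Z\subset\mathbb R\times\mathbb R^d\times\mathbb R^N$ be nonempty, compact and definable, with elements $z=(t,m,y)$. For $\lambda\in\mathbb R^d$ and $q\in\mathbb R^N$, define the dual function and the Lagrangian gap by

$$h(\lambda,q):=\max_{z\in Z}\,(t+\lambda\cdot m+q\cdot y),\qquad g_{\lambda,q}(z):=h(\lambda,q)-t-\lambda\cdot m-q\cdot y\ \ge0 .$$

**Definition 3.1.** A vector $q$ is *$(R,L)$-regular* if, for every $\lambda$ with $\|\lambda\|\le R$, there is an affine map $T:\mathbb R^d\to\mathbb R^N$ whose linear part has norm at most $L$ and which satisfies

$$\|y-T(m)\|\le L\sqrt{g_{\lambda,q}(z)}\qquad\forall z\in Z.\tag{3.1}$$

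**Theorem 3.1 (Quadratic growth for all multipliers).** *Let $Z$ be as above.*

*(i) For each $R\ge1$ there is $c=c(Z,R)$ with the following property. If $0<\sigma\le R$, $L>0$ and $q$ is uniform on $[-\sigma,\sigma]^N$, then*

$$\operatorname{Prob}\{q\text{ is not }(R,L)\text{-regular}\}\le\frac{c}{\sigma L}.$$

*(ii) For generic $q\in\mathbb R^N$ and every $R\ge1$, there is $L$ such that $q$ is $(R,L)$-regular.*

Convexity of $Z$ is not needed. The proof requires derivative bounds that are uniform in a definable family, in the spirit of [17].

**Lemma 3.1.** *Let $s_\alpha:E_\alpha\to[-M,M]^l$ be a definable family of maps with $E_\alpha\subset\mathbb R^N$. There is $c$ such that the following holds for all $\alpha$ and all $\sigma,\delta>0$. Suppose that $E_\alpha\subset[-\sigma,\sigma]^N$ and that its volume exceeds $c(\delta/\sigma)(2\sigma)^N$. Then there is $q\in E_\alpha$ such that, for each coordinate vector $e_j$:*

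*(a) the segment $\{q+\tau e_j:|\tau|\le\delta\}$ lies in $E_\alpha$;*

*(b) each component of $s_\alpha$ is $C^2$ along this segment, with first derivative bounded by $2M/\delta$ and second derivative bounded by $4M/\delta^2$.*

**Proof.** Apply cell decomposition to the whole family, with $q_j$ as the last coordinate. We obtain an integer $J$, independent of $\alpha$, with the following property. Each line parallel to $e_j$ meets $E_\alpha$ in a union of at most $J$ points and $J$ open intervals. On each interval, every component $s$ of $s_\alpha$ is $C^3$, and $s''$ and $s'''$ do not change sign.

Since $s'$ is monotone, it lies between its left and right difference quotients. Thus $|s'|\le2M/\delta$ at distance more than $\delta$ from the ends of the interval. Since $s''$ is monotone, the same argument gives $|s''|\le4M/\delta^2$ at distance more than $2\delta$. So (a) and (b) hold for this $j$ at distance more than $3\delta$.

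The remaining points have length at most $6J\delta$ on each line. By Fubini's theorem, the points of $E_\alpha$ that fail for some $j$ have volume at most $6JN\delta(2\sigma)^{N-1}$. ■

**Proof of Theorem 3.1.** Part (i). Let $E_{\sigma,L}$ be the set of $q\in[-\sigma,\sigma]^N$ that are not $(R,L)$-regular. These sets form a definable family. For $q\in E_{\sigma,L}$, choose a multiplier $\lambda(q)$ with $\|\lambda(q)\|\le R$ for which no map $T$ as in Definition 3.1 exists. The choice can be made definably in $(\sigma,L,q)$. The maps

$$s_{\sigma,L}(q):=\big(\lambda(q),\,h(\lambda(q),q)\big)$$

are bounded by a constant depending only on $Z$ and $R$.

Let $\delta>0$, to be fixed below. Suppose that $E_{\sigma,L}$ has probability greater than $c\delta/\sigma$, with $c$ from Lemma 3.1, and let $q$ be the point given by that lemma. For fixed $j$, write $(\lambda_j(\tau),h_j(\tau)):=s_{\sigma,L}(q+\tau e_j)$. For a *fixed* $z\in Z$, consider

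$$\phi(\tau):=g_{\lambda_j(\tau),\,q+\tau e_j}(z)=h_j(\tau)-t-\lambda_j(\tau)\cdot m-q\cdot y-\tau y_j,\qquad|\tau|\le\delta .$$

There is $K=K(Z,R)$ such that

$$0\le\phi\le K,\qquad|\phi''|\le K/\delta^2,\qquad\|\lambda_j'(0)\|\le K/\delta .$$

For $0<\tau\le\delta$, Taylor's formula gives

$$0\le\phi(\pm\tau)\le\phi(0)\pm\tau\phi'(0)+\frac{K\tau^2}{2\delta^2}.$$

If $\phi(0)>0$, take $\tau=\delta\sqrt{\phi(0)/K}$. If $\phi(0)=0$, then $\phi'(0)=0$. In both cases

$$|\phi'(0)|\le\frac{3\sqrt K}{2\delta}\sqrt{\phi(0)}.\tag{3.2}$$

Now $\phi(0)=g_{\lambda(q),q}(z)$ and $\phi'(0)=T_j(m)-y_j$, where

$$T_j(m):=h_j'(0)-\lambda_j'(0)\cdot m .$$

The affine function $T_j$ does not depend on $z$. By (3.2), the map $T=(T_1,\dots,T_N)$ meets the requirements of Definition 3.1 for the multiplier $\lambda(q)$ with constant $K'/\delta$, where $K'=K'(Z,R)$. For $\delta=K'/L$, this contradicts the choice of $\lambda(q)$. Hence the probability of $E_{\sigma,L}$ is at most $cK'/(\sigma L)$.

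Part (ii). The set of $q$ for which the assertion fails is definable. Regularity for some $R$ implies regularity for all smaller $R$. So part (i), with $\sigma=R\in\mathbb N$ and $L\to\infty$, shows that this set is a countable union of null sets. It therefore has dimension less than $N$. ■

Suppose now that $Z$ is also convex, and let $\mathcal M$ be its projection on the $m$ coordinates. Consider the program

$$V_q(b):=\max\{t+q\cdot y:\ (t,b,y)\in Z\},\qquad b\in\mathcal M.\tag{3.3}$$

**Corollary 3.1 (Stability for all right-hand sides).** *For generic $q$, problem (3.3) has a unique optimal $y_q(b)$ for every $b\in\operatorname{int}\mathcal M$. For each compact $\mathcal B\subset\operatorname{int}\mathcal M$ there is $C$ such that, for all $b,b'\in\mathcal B$ and $z\in Z$,*

$$\|y-y_q(b)\|\le C\big(\|m-b\|+(V_q(b)-t-q\cdot y)_+\big)^{1/2},\tag{3.4}$$

$$\|y_q(b)-y_q(b')\|\le C\|b-b'\|^{1/2}.\tag{3.5}$$

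*If $q$ is uniform on $[-\sigma,\sigma]^N$ with $\sigma\le1$, these bounds hold with $C=L$ with probability at least $1-c(Z,\mathcal B)/(\sigma L)$.*

**Proof.** The function $V_q$ is concave and bounded. Its supergradients on $\mathcal B$ therefore have norm at most some $R\ge1$, uniformly for bounded $q$. If $-\lambda$ is a supergradient at $b$, then $h(\lambda,q)=V_q(b)+\lambda\cdot b$, and so

$$g_{\lambda,q}(z)=V_q(b)-t-q\cdot y+\lambda\cdot(b-m).$$

By (3.1), every optimal $y$ equals $T(b)$. This proves uniqueness, and (3.1) then gives (3.4) because $\|m-b\|$ is bounded. To obtain (3.5), let $z$ be optimal for $b'$ and use $V_q(b)-V_q(b')\le R\|b-b'\|$. The constants are bounded by a fixed multiple of the constant in (3.1), so the last assertion follows from Theorem 3.1(i). ■

**Remark 3.1.** Definability cannot be dropped, even for uniqueness. Whitney's construction [16] gives a compactly supported $C^2$ function $\varphi$ on $\mathbb R^3$ whose critical values contain an interval. For large $M$, the functions $h_0:=M\|\cdot\|^2$ and $h_1:=h_0-\varphi$ are strongly convex. Let $h_i^*$ be their conjugates, and let $Z$ be the convex hull of the points $(-h_i^*(m),m,i)$, where $i\in\{0,1\}$ and $m$ ranges over a large ball. If $\nabla\varphi(\lambda)=0$, then both $y=0$ and $y=1$ are optimal in (3.3) for $q=\varphi(\lambda)$ and $b=\nabla h_0(\lambda)$.

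## 4 Stability analysis of the worst-case distributions

### 4.1 Uniqueness and Hölder continuity

From now on, $\Xi$, $A$ and $\mathcal K$ are definable. In this section the loss $f:\Xi\to\mathbb R$ is continuous and definable. This covers the inner problem of (1.1) at a fixed decision. It also covers all decisions at once when the loss has the form $f_0(x)+f(\xi)$.

Put $Y:=Y_{d+1}$, with values in $\mathbb R^N$, and put $\zeta:=\zeta_{d+1}$ and $f_q:=f+q\cdot Y$. We consider

$$v_q(b):=\max_{P\in\mathcal P(b)}\mathbb E_P[f_q].\tag{4.1}$$

The maximum is attained for $b\in\mathcal D$, by weak compactness. The perturbation changes the optimal value by at most $\max_\Xi|q\cdot Y|$. Infeasibility and suboptimality of $P\in\mathscr P$ are measured together by the residual

$$e_b(P):=d(\mathbb E_P[A]+b,\mathcal K)+(v_q(b)-\mathbb E_P[f_q])_+ .$$

**Theorem 4.1 (Stability of the worst-case distribution).** *For generic $q\in\mathbb R^N$, the following assertions hold.*

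*(i) For every $b\in\operatorname{int}\mathcal D$, problem (4.1) has a unique solution $P_q(b)$, and it is supported on at most $d+1$ points.*

*(ii) For every compact $\mathcal B\subset\operatorname{int}\mathcal D$ there is $C$ such that, for all $b,b'\in\mathcal B$ and $P\in\mathscr P$,*

$$\zeta(P,P_q(b))\le C\,e_b(P)^{1/2},\qquad\zeta(P_q(b),P_q(b'))\le C\|b-b'\|^{1/2}.\tag{4.2}$$

*(iii) For every $b\in\operatorname{int}\mathcal D$ there is $C_b$ such that $W_1(P,P_q(b))\le C_b\,e_b(P)^{1/4}$ for all $P\in\mathscr P$.*

*(iv) The bounds (4.2) also hold, with another constant, when $\zeta$ is replaced by $W_1$ and $1/2$ by $1/(2d+2)$.*

*Moreover, for each $\mathcal B$ there is $c$ such that, if $q$ is uniform on $[-\sigma,\sigma]^N$ with $\sigma\le1$, then (4.2) holds with $C=L$ with probability at least $1-c/(\sigma L)$.*

**Proof.** We proceed in four steps.

*Step 1: multipliers.* The function $v_q$ is concave and bounded on $\mathcal D$. Its supergradients on $\mathcal B$ have norm at most some $R\ge1$, uniformly for bounded $q$. Let $\Lambda$ be a supergradient at $b\in\mathcal B$.

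For $\xi\in\Xi$ and $\eta\in\mathcal K$, the Dirac measure at $\xi$ belongs to $\mathcal P(\eta-A(\xi))$. Hence

$$f_q(\xi)\le v_q(b)+\Lambda\cdot(\eta-A(\xi)-b).$$

It follows that $\Lambda\in\mathcal K^*$ and that

$$g(\xi):=v_q(b)-f_q(\xi)-\Lambda\cdot(A(\xi)+b)\ge0 .$$

For $P\in\mathscr P$, write $\mathbb E_P[A]+b=\eta_P+w_P$, where $\eta_P$ is the projection onto $\mathcal K$. Then

$$\mathbb E_P[g]+\Lambda\cdot\eta_P=v_q(b)-\mathbb E_P[f_q]-\Lambda\cdot w_P\le R\,e_b(P).\tag{4.3}$$

Both terms on the left are nonnegative. In particular, every solution of (4.1) is supported on $S:=\{\xi:g(\xi)=0\}$, so $S\ne\emptyset$.

*Step 2: the key inequalities.* Apply Theorem 3.1 to

$$Z:=\{(f(\xi),A(\xi)-\eta,Y(\xi)):\ \xi\in\Xi,\ \eta\in\mathcal K,\ \|\eta\|\le1\}.$$

This set does not depend on $b$ or $\mathcal B$. For $\lambda=\Lambda$, the Lagrangian gap equals $g(\xi)+\Lambda\cdot\eta$. If $q$ is $(R,L)$-regular, there is an affine map $T$, with linear part $T_0$ of norm at most $L$, such that

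$$\|Y(\xi)-T(A(\xi))\|\le L\sqrt{g(\xi)}\qquad\forall\xi\in\Xi,\tag{4.4}$$

$$\|T_0\eta\|\le L\sqrt{(1+\|\eta\|)\,\Lambda\cdot\eta}\qquad\forall\eta\in\mathcal K.\tag{4.5}$$

Indeed, (4.4) is (3.1) with $\eta=0$. For (4.5), apply (3.1) with $\xi\in S$ and the cone element $\eta/(1+\|\eta\|)$.

Integrate (4.4), and use $T(\mathbb E_P[A])=T(-b)+T_0\eta_P+T_0w_P$ together with (4.3) and (4.5). Since $\eta_P$ and $w_P$ are bounded, we obtain

$$\|\mathbb E_P[Y]-T(-b)\|\le CL\,e_b(P)^{1/2}.\tag{4.6}$$

Here $C$ depends only on the data, on $\mathcal B$ and on a bound for $q$.

*Step 3: parts (i)–(iii).* By (4.4), the restrictions to $S$ of all polynomials of degree at most $2d+2$ are affine functions of $A$. They therefore span a space of dimension at most $d+1$. Such polynomials interpolate arbitrary values at any $d+2$ points, so $S$ has at most $d+1$ points.

By (4.6), all solutions satisfy $\mathbb E_P[Y]=T(-b)$. Lemma 2.1(i) and (4.6) now give uniqueness and the first bound in (4.2). The second bound follows from

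$$e_b(P_q(b'))\le(1+R)\|b-b'\|.\tag{4.7}$$

Part (iii) follows from (4.6) and Lemma 2.1(ii). The constant in (4.2) is at most a fixed multiple of $L$, so Theorem 3.1(i) gives the probability estimate.

*Step 4: part (iv).* Constants may now depend on $L$. Fix a unit vector $\theta$, and let $I$ be a compact interval, independent of $\theta$, that contains $\theta\cdot\Xi$.

For a univariate polynomial $\pi$ of degree at most $d+1$, write $\pi(\theta\cdot\xi)=\pi_0+a\cdot Y(\xi)$. The map $\pi\mapsto\pi_0+a\cdot T(\cdot)$ is linear, from a space of dimension $d+2$ to the space of affine functions on $\mathbb R^d$. It therefore vanishes at some $\pi$ whose coefficient vector has norm one. For this $\pi$, (4.4) gives $|\pi(\theta\cdot\xi)|\le C\sqrt{g(\xi)}$.

Let $z_i\in\mathbb C$ be the roots of $\pi$, let $\gamma$ be its leading coefficient, and let $s_i$ be the point of $I$ nearest to $z_i$. Vieta's formulas give $|\gamma|\prod_i\max(1,|z_i|)\ge c$. Also, $|s-z_i|\ge c\max(1,|z_i|)\,|s-s_i|$ for $s\in I$. Adding arbitrary points $s_i\in I$ if $\deg\pi<d+1$, we get

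$$\prod_{i=1}^{d+1}|\theta\cdot\xi-s_i|\le C\sqrt{g(\xi)}\qquad\forall\xi\in\Xi.\tag{4.8}$$

Let $\ell:\mathbb R\to\mathbb R$ be 1-Lipschitz, and let $\ell_\varepsilon$ be its mollification at scale $\varepsilon\le1$. Then $|\ell-\ell_\varepsilon|\le\varepsilon$, and the derivatives of $\ell_\varepsilon$ of orders $1,\dots,d+1$ are $O(\varepsilon^{-d})$. Apply Newton's interpolation formula at $s_1,\dots,s_{d+1}$. It writes $\ell_\varepsilon$ on $I$ as the sum of a constant, a polynomial of degree at most $d$ with coefficients $O(\varepsilon^{-d})$, and a remainder $O(\varepsilon^{-d}\prod_i|s-s_i|)$.

Bound the polynomial term by (4.6), and the remainder by (4.8) and (4.3). This yields

$$W_1(P^\theta,P_q(b)^\theta)\le C\big(\varepsilon+\varepsilon^{-d}e_b(P)^{1/2}\big).$$

Take $\varepsilon=\min(1,e_b(P))^{1/(2d+2)}$, and apply Lemma 2.1(iii) and (4.7). ■

### 4.2 Optimality of the exponents

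In the next examples $\mathcal K=\{0\}$. Each conclusion holds for *every* sufficiently small polynomial perturbation $q$ of any fixed degree, so genericity cannot remove it. We use the fact that a measure supported on the minimizers of $\lambda\cdot A-f_q$ is optimal for its own moments. Examples 4.1 and 4.2 have $d=2$, and extend to larger $d$ by adding vacuous constraints.

**Example 4.1 (The exponent 1/2).** Let $\Xi$ consist of the square $[-1,1]^2$ and an isolated point $\omega$. On the square, with $\xi=(s,t)$, let $A=(t,s^2)$ and $f=st-t^2$. Let $A(\omega)=(0,-1)$ and $f(\omega)=-2$. The origin is interior to $\operatorname{conv}A(\Xi)$.

There is $t_0=O(\|q\|)$ with $\partial_sf_q(0,t_0)=0$. For small $\varepsilon>0$ and $a\in\{1/2,1\}$, put $\xi_a:=(a\varepsilon,t_0+\varepsilon)$. Then $\partial_sf_q(\xi_a)=\varepsilon(1+O(\|q\|))$. Set

$$\lambda_1:=\partial_tf_q(\xi_a),\qquad\lambda_2:=\frac{\partial_sf_q(\xi_a)}{2a\varepsilon}\in[0.4,1.1].$$

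The function $\lambda\cdot A-f_q$ is strongly convex on the square and stationary at $\xi_a$. Its value there is close to zero, while its value at $\omega$ exceeds 1/2. So the Dirac measure at $\xi_a$ is the unique solution for its own moments.

The two moment vectors differ by $3\varepsilon^2/4$, and the two solutions are at $\zeta$-distance at least $\varepsilon/2$. Thus neither exponent in (4.2) can be increased.

**Example 4.2 (The exponent 1/4).** Let $\Xi=[-1,1]^2$, $A=(s,s^2+t)$ and $f=-s^4-t^2$. For $|\beta|\le0.1$, let

$$G_\beta(s):=\min_t\,[\beta(s^2+t)-f_q(s,t)].$$

The minimizer $t_\beta(s)$ is interior and smooth, and $G_\beta$ is $C^4$-close to $s^4+\beta s^2-\beta^2/4$. By continuity, there is $\beta$ with $\min G_\beta''=0$, attained at some $s_0$ near zero. Then $G_\beta$ is convex and $G_\beta''(s_0)=G_\beta'''(s_0)=0$.

With $\lambda:=(-G_\beta'(s_0),\beta)$, the function $\lambda\cdot A-f_q$ is minimal at $\xi_0:=(s_0,t_\beta(s_0))$. It exceeds its minimum by at most $C((s-s_0)^4+(t-t_\beta(s))^2)$. The Dirac measure at $\xi_0$ is thus optimal for $b=-A(\xi_0)$, and this $b$ lies in $\operatorname{int}\mathcal D$.

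Let $P$ put mass 1/2 at each of the points $(s_0\pm\varepsilon,\,t_\beta(s_0\pm\varepsilon)-a)$, where $a=O(\varepsilon^2)$ is chosen so that $P\in\mathcal P(b)$. Then $e_b(P)=O(\varepsilon^4)$, whereas $P$ is at $W_1$-distance at least $\varepsilon$ from the Dirac measure. So the exponent in Theorem 4.1(iii) is optimal.

**Example 4.3 (The uniform Wasserstein exponent).** On $[0,1]$, let $A=(\xi,\dots,\xi^d)$ and $f=-\xi^{d+1}$. Add $2d$ isolated points at which $A=\pm e_i$ and $f=-M$, with $M$ large. Then the origin is interior to $\operatorname{conv}A(\Xi)$.

Write $d+1=2j+i$ with $i\in\{0,1\}$. Consider measures with $j$ atoms in $(0,1)$ and, if $i=1$, a further atom at $0$. These are the classical principal representations [10]. Interpolate $f_q$ by a polynomial of degree at most $d$, with double nodes at the interior atoms and, if $i=1$, a simple node at $0$. The interpolant has bounded coefficients, and it majorizes $f_q$ on $[0,1]$ because $f_q^{(d+1)}<0$. For large $M$, the corresponding affine function of $A$ also exceeds $f_q$ at the isolated points. Each such measure is therefore optimal for its own moments.

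The map from weights and interior atoms to the moments of orders $0,\dots,d$ has a nonsingular confluent Vandermonde Jacobian. Hence there are two distinct such probability measures whose moments agree below order $d$. Dilate both by $\varepsilon$. Their moment vectors then differ by $O(\varepsilon^d)$, and their $W_1$-distance is a positive multiple of $\varepsilon$.

So the exponent in Theorem 4.1(iv) cannot exceed $1/d$. We do not determine its exact value.

**Remark 4.1.** The Slater condition is needed. Let $\Xi=S^1\times\{0,1\}$, $A=(\xi_1,\xi_2)$, $\mathcal K=\{0\}$ and $f=\xi_1\xi_3$. For $b\in S^1$, the feasible measures are those supported on the two points above $-b$. For every small $q$, the difference of $f_q$ at these points changes sign along the circle. Uniqueness thus fails at some boundary point of $\mathcal D$.

## 5 Applications

### 5.1 Least favourable distributions

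When the loss depends on $x$, several worst-case distributions may tie at an optimal decision. The one of interest is the one that certifies optimality of that decision.

Let $X$ be compact, convex and definable. Let $f:\mathbb R^n\times\Xi\to\mathbb R$ be continuous, definable and convex in $x$. Put $r:=n+d+2$ and $f_q(x,\xi):=f(x,\xi)+q\cdot Y_r(\xi)$. For $a\in\mathbb R^n$, consider

$$\max_{P\in\mathcal P(b)}\ \min_{x\in X}\ \{\mathbb E_P[f_q(x,\xi)]+a\cdot x\}.\tag{5.1}$$

**Theorem 5.1 (Stability of the least favourable distribution).** *For almost every $q$, the following assertions hold.*

*(i) For every $(b,a)\in\operatorname{int}\mathcal D\times\mathbb R^n$, problem (5.1) has a unique solution $P_q(b,a)$, supported on at most $r$ points. The map $(b,a)\mapsto P_q(b,a)$ is locally 1/2-Hölder in $\zeta_r$.*

*(ii) Let $f_0$ and $B(\cdot,u)$ be differentiable, and let $\bar x$ be a local minimizer over $X$ of*

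$$f_0(x)+\sup_{P\in\mathcal P(B(x,u))}\mathbb E_P[f_q(x,\xi)].$$

*Suppose that $b:=B(\bar x,u)\in\operatorname{int}\mathcal D$. Let $\bar\Lambda$ be a Lagrange multiplier of the inner problem at $\bar x$, and put $a:=\nabla f_0(\bar x)+\nabla_xB(\bar x,u)^T\bar\Lambda$. Then $P_q(b,a)$ is the unique worst-case distribution $P$ at $\bar x$ for which $\bar x$ minimizes $\mathbb E_P[f(x,\xi)]+a\cdot x$ over $X$.*

**Proof.** Part (i). The function $F(P,a):=\min_{x\in X}\{\mathbb E_P[f(x,\xi)]+a\cdot x\}$ is continuous and jointly concave. Let $x$ attain this minimum.

We use two standard results [14, Chapter 7]. First, the subdifferential of the expectation of a finite convex integrand consists of the expectations of its subgradient selections. Hence there is a bounded measurable selection $s(\xi)\in\partial_xf(x,\xi)$ such that $-\mathbb E_P[s]-a$ is normal to $X$ at $x$. Second, the expectations of $l$ integrable functions can be reproduced by a probability measure with at most $l+1$ atoms.

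Reproduce the expectations of $f(x,\cdot)$, $s$, $A$ and $Y_r$. The point $x$ remains a minimizer for the new measure, so $F(P,a)$ is unchanged. The set

$$Z_\rho:=\{(t,(\eta-\mathbb E_P[A],a),\mathbb E_P[Y_r]):\ P\in\mathscr P,\ \eta\in\mathcal K,\ \|\eta\|,\|a\|\le\rho,\ -M_\rho\le t\le F(P,a)\}$$

is thus definable, where $M_\rho$ is a bound for $|F|$ on this range. It is also compact and convex. Reproducing instead the expectations of $f_q(x,\cdot)$, $s$ and $A$ shows that (5.1) has a solution with at most $r$ atoms.

Given a compact subset of $\operatorname{int}\mathcal D\times\mathbb R^n$, choose $\rho\in\mathbb N$ large. On this subset, (5.1) is the program (3.3) for $Z_\rho$ with the interior right-hand side $(b,a)$. Almost every $q$ satisfies Corollary 3.1 for all $\rho\in\mathbb N$. That corollary and Lemma 2.1(i) prove (i).

Part (ii). The function $\psi(x,\Lambda):=\max_{\xi\in\Xi}[f_q(x,\xi)+\Lambda\cdot A(\xi)]$ is convex. By weak duality, and strong duality at $\bar x$, the pair $(\bar x,\bar\Lambda)$ locally minimizes

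$$\psi(x,\Lambda)+f_0(x)+\Lambda\cdot B(x,u)$$

over $X\times\mathcal K^*$. Linearizing the differentiable terms shows that it globally minimizes $\psi(x,\Lambda)+\Lambda\cdot b+a\cdot x$ there. Strong duality holds at $b$ for each $x$, by Step 1 of the proof of Theorem 4.1. So $\bar x$ is a minimax strategy for the payoff in (5.1).

By the minimax theorem, $(\bar x,P)$ is a saddle point exactly when $P$ solves (5.1). This is the assertion. ■

If $B$ does not depend on $x$ and $f_0=0$, then $a=0$. In that case the least favourable distribution is unique and locally 1/2-Hölder throughout the Slater region. This applies, for instance, to mean–covariance models with a compact semialgebraic support and a loss that is convex in $x$ and piecewise affine.

### 5.2 Optimal decisions

We finally turn to the growth condition for the outer problem, with no convexity assumption. Let $X$ be compact and definable, and let $U\subset\mathbb R^p$ be definable. Let $f$ and $B$ be continuous and definable, with $B(X\times U)\subset\operatorname{int}\mathcal D$.

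Write $v(x,u)$ for the inner optimal value in (1.1). It is definable by Carathéodory's theorem. The supergradient bound in Step 1 of the proof of Theorem 4.1 shows that the inner value is locally Lipschitz in $b$, uniformly in $x$. In particular, $v$ is continuous.

Let $\kappa:=2\lfloor p/2\rfloor+2$, the least even integer exceeding $p$. We perturb the objective by $\varrho(x)=\sum_{i=1}^n\varrho_i(x_i)$, where each $\varrho_i$ is a polynomial of degree at most $\kappa$ without constant term. Let $\vartheta(u)$ and $\mathbb S(u)$ be the minimum and the set of minimizers of $v(\cdot,u)+\varrho$ on $X$.

**Theorem 5.2 (Growth at every parameter value).** *For generic $\varrho\in\mathbb R^{n\kappa}$ and every $u_0\in U$, the set $\mathbb S(u_0)$ is finite, and there is $c>0$ such that*

$$v(x,u_0)+\varrho(x)-\vartheta(u_0)\ge c\,d(x,\mathbb S(u_0))^\kappa\qquad\forall x\in X.\tag{5.2}$$

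*If, in addition, $\sup_{x\in X}\|B(x,u)-B(x,u_0)\|=O(\|u-u_0\|^\nu)$ for some $\nu>0$, then for $u\in U$ near $u_0$,*

$$\sup_{x\in\mathbb S(u)}d(x,\mathbb S(u_0))\le C\|u-u_0\|^{\nu/\kappa}.\tag{5.3}$$

**Proof.** Fix $i$ and the polynomials $\varrho_j$ with $j\ne i$. Let $X_i$ be the $i$-th projection of $X$, and put

$$H(u,s):=\min\Big\{v(x,u)+\sum_{j\ne i}\varrho_j(x_j):\ x\in X,\ x_i=s\Big\},\qquad s\in X_i .$$

This function is definable, and lower semicontinuous in $s$.

Call $\varrho_i$ *bad* if, for some $u$, the function $G:=H(u,\cdot)+\varrho_i$ has a minimizer $s_0$, not isolated in $X_i$, with

$$\liminf_{s\to s_0}\frac{G(s)-G(s_0)}{|s-s_0|^\kappa}=0 .$$

By definability, the quotient then tends to zero along an interval on one side of $s_0$. Given $(u,s_0)$ and the side, at most one $\varrho_i$ has this property, since the derivatives of $\varrho_i$ of orders $1,\dots,\kappa$ at $s_0$ are determined. The bad polynomials are therefore the images of two definable subsets of $\mathbb R^{p+1}$ under definable maps.

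Decompose these subsets into cells on which $H$ is $C^{\kappa+1}$, with $s$ as the last coordinate. A cell that is not open has an image of dimension at most $p$.

Consider a point $(u,s_0)$ of an open cell. The derivatives of the associated $G$ of orders $1,\dots,\kappa$ vanish at $s_0$. Since $s_0$ is a two-sided minimizer and $\kappa+1$ is odd, the next derivative vanishes too. As $\deg\varrho_i\le\kappa$, this gives $\partial_s^{\kappa+1}H=0$ throughout the cell. Hence $H(u,\cdot)$ is a polynomial of degree at most $\kappa$ on each fibre, and $\varrho_i$ equals $-H(u,\cdot)$ up to a constant. So $\varrho_i$ depends only on $u$, and again the image has dimension at most $p$.

Since $p<\kappa$, the bad polynomials form a null set. By Fubini's theorem and definability, a generic $\varrho$ has no bad component.

Fix such a $\varrho$ and any $u_0$. For each $i$, the minimizers of $G$ are isolated and form a compact set, so they are finitely many. Thus $\mathbb S(u_0)$ is finite. For $x\in X$ near $x^*\in\mathbb S(u_0)$, the left side of (5.2) is at least

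$$G(x_i)-G(x_i^*)\ge c|x_i-x_i^*|^\kappa$$

for each $i$. This proves (5.2) near $\mathbb S(u_0)$. Elsewhere it follows from continuity and compactness.

Under the additional hypothesis, $\sup_x|v(x,u)-v(x,u_0)|\le C\|u-u_0\|^\nu$ for $u$ near $u_0$. For $x\in\mathbb S(u)$, the left side of (5.2) is then at most $2C\|u-u_0\|^\nu$. This gives (5.3). ■

**Example 5.1 (The order $\kappa$ is optimal).** Let $X=[-1,1]$, $U=[-1,1]^p$ and

$$v(x,u)=x^\kappa+\sum_{j=1}^{\kappa-2}u_jx^j .$$

This arises from (1.1) with $f=\xi$, a large interval $\Xi$, and the single constraint $\mathbb E_P[\xi]=v(x,u)$. For every small $\varrho$, one can choose $u$ and $x_0$ near zero so that $v(x,u)+\varrho(x)$ is a constant plus a positive multiple of $(x-x_0)^\kappa$. Thus (5.2) fails for every smaller order.

In particular, the first order growth assumed in [18, Theorem 4.2] can fail for all small perturbations. For definable data and a generic perturbation, Theorem 5.2 provides the growth that does hold at every parameter value.
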